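# EXACT CONDITIONS ON THE WEIGHTS IN THE ITERATIVE SCHEME GENERATING METHOD WITH GENERAL MEANS OF ITERATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kondo's iterative scheme generating method (ISGM) combines Mann–Ishikawa-type terms with Cesàro means to approximate a common fixed point of two quasi-nonexpansive mappings. We replace both parts by arbitrary convex combinations of iterates. We then determine the weights for which every generated scheme converges weakly to a common fixed point, in every Hilbert space, whenever such a point exists. For $M$-demiclosed and mean-demiclosed mappings, the necessary and sufficient condition is an overlap of consecutive weights. For nonexpansive mappings, it is a pointwise condition on the Fourier transforms of the weights, and the proof rests on an extension of Browder's demiclosedness principle. We also relax mean-demiclosedness to $\infty$-demiclosedness. No further relaxation is possible if the auxiliary sequences may carry summable errors and need not approach the iterates. An application to a split feasibility problem is included.

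*2020 Mathematics Subject Classification.* 47H09, 47J26.

*Key words and phrases.* Iterative scheme generating method, common fixed point, mean-valued iteration, demiclosedness principle, split feasibility problem.

## 1. INTRODUCTION

In what follows, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $C$ is a nonempty, closed, and convex subset of $H$. We write $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. For $T:C\to C$, put $F(T)=\{x\in C:Tx=x\}$. The mapping $T$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$.

Two classical ways to approximate fixed points are the iterations of Mann [21] and Ishikawa [10] and the Cesàro means of Baillon [3]. Atsushiba and Takahashi [2] inserted such means into the Mann iteration. Kondo [16, 18] introduced the ISGM, in which auxiliary sequences are restricted only by inequalities and limit conditions, so that one theorem covers infinitely many schemes. The following theorem joins his two versions of the method. Its terminology is recalled in Section 3.

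**Theorem 1.1** ([19, Theorems 4.1–4.3]). *Let $S,T:C\to C$ be quasi-nonexpansive with $F\equiv F(S)\cap F(T)\ne\emptyset$. Assume that $S$ is $M$-demiclosed for some $M\in\mathbb N$ and that $T$ is mean-demiclosed. Let $a_n,b_n^{(1)},\dots,b_n^{(M)},c_n\ge0$ have sum $1$, with $\liminf_n a_nb_n^{(m)}>0$ for each $m$ and $\liminf_n a_nc_n>0$. Let $x_1\in C$ and*

$$x_{n+1}=a_ny_n+\sum_{m=1}^Mb_n^{(m)}S^mz_n+c_n\frac1n\sum_{k=0}^{n-1}T^kw_n,\tag{1.1}$$

*where $y_n,z_n,w_n\in C$ are no farther than $x_n$ from any point of $F$, and*

$$x_n-y_n\to0,\qquad x_n-z_n\to0.\tag{1.2}$$

*Then $\{x_n\}$ converges weakly to $\lim_nP_Fx_n$, where $P_F$ is the metric projection onto $F$.*

(The quasi-nonexpansiveness of $T$ is omitted from the statement of [19, Theorem 4.3], but it is used in the proof to which that theorem refers.)

In Theorem 1.1, the two mappings are averaged differently and satisfy different hypotheses. We show that one criterion governs both. A *weight* is a function $p:\mathbb N_0\to[0,1]$ with $|p|\equiv\sum_kp(k)\le1$. Given weights $\mathbf b_n,\mathbf c_n$ with $|\mathbf b_n|+|\mathbf c_n|=1$, we study

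$$x_{n+1}=\mathbf b_n(0)y_n+\sum_{k=1}^\infty\mathbf b_n(k)S^kz_n+\sum_{k=0}^\infty\mathbf c_n(k)T^kw_n.\tag{1.3}$$

With $\widehat p(\theta)=\sum_kp(k)e^{ik\theta}$, define

$$\omega_m(p)=\sum_{k=0}^\infty\min\{p(k),\dots,p(k+m)\},\qquad\gamma_\theta(p)=|p|-|\widehat p(\theta)|.\tag{1.4}$$

For quasi-nonexpansive mappings with a common fixed point, we prove the following.

1. Replace (1.2) by the weaker condition $y_n-z_n\to0$. Then all schemes (1.3), in all Hilbert spaces, converge weakly to a common fixed point if and only if certain quantities (1.4) of the weights have positive lower limits (Theorem 4.1). These quantities are $\omega_M$ for $M$-demiclosed mappings, every $\omega_m$ for mean-demiclosed mappings, and every $\gamma_\theta$ with $0<\theta\le\pi$ for nonexpansive mappings.
2. In Kondo's setting, where (1.2) holds and $\liminf_n\mathbf b_n(0)>0$, the exact condition concerns sums of the same quantities over a bounded number of consecutive steps (Theorem 4.2).
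3. Mean-demiclosedness can be replaced by the strictly weaker property of $\infty$-demiclosedness. In the setting of item 1, with summable errors allowed, this property is necessary (Theorem 4.3).

General means have been used before. The nonlinear ergodic theorem of Brézis and Browder [5] and the Mann-type theorem of Atsushiba, Shioji, and Takahashi [1] use means that are asymptotically invariant under translation; see [4] for a recent account of the linear case. Since

$$\omega_m(p)\ge|p|-m\sum_k|p(k+1)-p(k)|,$$

such means satisfy $\omega_m\to1$. We only need $\omega_m$ to stay away from $0$, and for nonexpansive mappings it may tend to $0$. For example, means along the squares are admissible, although the mean ergodic theorem fails for them (Corollary 5.2). Fixed convex combinations of powers go back to Kirk [13].

Section 2 collects auxiliary facts. Section 3 introduces the classes of mappings and proves two demiclosedness principles. Section 4 contains the main theorems. Sections 5 and 6 give applications, and Section 7 comments on the scope of the results.

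## 2. PRELIMINARIES

Strong and weak convergence are written $\to$ and $\rightharpoonup$. The metric projection onto a nonempty, closed, and convex set $F$ is nonexpansive and satisfies

$$\langle x-P_Fx,P_Fx-q\rangle\ge0\qquad(x\in H,\ q\in F).\tag{2.1}$$

The first lemma is a version with errors of a result of Takahashi and Toyoda [23]; see also Combettes [8].

**Lemma 2.1.** *Let $F$ be as above, and let $\varepsilon_n\ge0$ be summable. Suppose that $\|x_{n+1}-q\|\le\|x_n-q\|+\varepsilon_n$ for all $q\in F$ and $n\in\mathbb N$. Then $\{\|x_n-q\|\}$ converges for each $q\in F$, and $\widehat x=\lim_nP_Fx_n$ exists. If all weak cluster points of $\{x_n\}$ lie in $F$, then $x_n\rightharpoonup\widehat x$.*

*Proof.* Put $\eta_n=\sum_{l\ge n}\varepsilon_l$ and $d_n=\|x_n-P_Fx_n\|$. The sequences $\|x_n-q\|+\eta_n$ and $d_n+\eta_n$ are nonincreasing, so $\|x_n-q\|$ and $d_n$ converge. For $m>n$, (2.1) gives

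$$\|P_Fx_m-P_Fx_n\|^2\le\|x_m-P_Fx_n\|^2-d_m^2\le(d_n+\eta_n)^2-d_m^2.$$

Hence $\{P_Fx_n\}$ is Cauchy. If $x_{n_j}\rightharpoonup v\in F$, passing to the limit in (2.1) with $x=x_{n_j}$ and $q=v$ gives $v=\widehat x$. The last assertion follows because $\{x_n\}$ is bounded. $\square$

If $\bar u=\sum_k\pi_ku_k$ is a countable convex combination of a bounded family in $H$, expanding the squares gives

$$\sum_k\pi_k\|u_k-\bar u\|^2=\sum_k\pi_k\|u_k-q\|^2-\|\bar u-q\|^2\qquad(q\in H).\tag{2.2}$$

We also need Herglotz's theorem; see [12, Chapter I, Section 7].

**Lemma 2.2.** *Let $g:\mathbb Z\to\mathbb R$ be even, and suppose that $\sum_{k,l\ge0}\lambda_k\lambda_lg(k-l)\ge0$ for every finitely supported real sequence $\{\lambda_k\}$. Then $g(k)=\int e^{ik\theta}\,d\mu(\theta)$ for some finite positive Borel measure $\mu$ on $(-\pi,\pi]$.*

## 3. NONLINEAR MAPPINGS

A mapping $T:C\to C$ is *quasi-nonexpansive* if $F(T)\neq\emptyset$ and $\|Tx-q\|\le\|x-q\|$ for all $x\in C$ and $q\in F(T)$. In this case $F(T)$ is closed and convex [11].

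For $M\in\mathbb N\cup\{\infty\}$, we call $T$ *$M$-demiclosed* if every sequence $\{u_j\}$ in $C$ satisfies

$$u_j\rightharpoonup v\ \text{ and }\ T^ku_j-u_j\to0\ \text{ for each integer }1\le k\le M\quad\Longrightarrow\quad Tv=v.$$

For finite $M$, this notion is due to Kondo [15, 19]; the case $M=1$ is ordinary demiclosedness. Following [14], $T$ is *mean-demiclosed* if, for each bounded sequence $\{w_n\}$ in $C$, every weak cluster point of $\{\frac1n\sum_{k<n}T^kw_n\}$ lies in $F(T)$.

We consider the following classes of **quasi-nonexpansive** mappings. To each class $\mathcal A$ we attach a set $\Phi(\mathcal A)$ of functions from (1.4).

| Class $\mathcal A$ | Additional property | $\Phi(\mathcal A)$ |
|---|---|---|
| $\mathcal D_M$ $(M\in\mathbb N)$ | $M$-demiclosed | $\{\omega_M\}$ |
| $\mathcal D_\infty$ | $\infty$-demiclosed | $\{\omega_m:m\in\mathbb N\}$ |
| $\mathcal M$ | mean-demiclosed | $\{\omega_m:m\in\mathbb N\}$ |
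| $\mathcal N$ | nonexpansive | $\{\gamma_\theta:0<\theta\le\pi\}$ |

The identity mapping $I$ belongs to every class.

**Lemma 3.1.** *The class $\mathcal D_\infty$ contains $\mathcal M$ and every $\mathcal D_M$.*

*Proof.* The second inclusion is immediate. Let $T\in\mathcal M$, $u_j\rightharpoonup v$, and $T^ku_j-u_j\to0$ for every $k$. Choose $j_1<j_2<\cdots$ with $\|T^ku_{j_n}-u_{j_n}\|<1/n$ for all $k<n$. Then $\frac1n\sum_{k<n}T^ku_{j_n}\rightharpoonup v$, so $Tv=v$. $\square$

**Example 3.1.** Let $h$ be affine on $[0,\pi/2]$ and on $[\pi/2,2\pi]$, with $h(0)=\pi/2$, $h(\pi/2)=2\pi$, and $h(2\pi)=5\pi/2$. Define $T_1(re^{i\phi})=re^{ih(\phi)}$ on $\mathbb C=\mathbb R^2$. Then $|T_1x|=|x|$ and $|T_1x-x|\ge\sqrt2|x|$, so $T_1\in\mathcal D_1$ and $F(T_1)=\{0\}$. Since $T_1$ interchanges $1$ and $i$, its Cesàro means at $1$ tend to $(1+i)/2$. Thus $T_1\notin\mathcal M$.

Next, put $t_{m,l}=m+1/(l+1)$ for $m,l\in\mathbb N$. Define $T_2:\mathbb R\to\mathbb R$ by $T_2t_{m,l}=t_{m,l+1}$ when $m+1$ does not divide $l$, and by $T_2x=0$ at all other points. Then $|T_2x|<|x|$ for $x\neq0$, and $T_2^{m+1}$ vanishes on $[-m,m]$. Hence $T_2\in\mathcal D_\infty$. The points $t_{M,l}$ with $l\equiv1\pmod{M+1}$ tend to $M\notin F(T_2)$ and show that $T_2\notin\mathcal D_M$.

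Consequently, $T_1\times T_2$ belongs to $\mathcal D_\infty$, but neither to $\mathcal M$ nor to any $\mathcal D_M$ with $M<\infty$. $\square$

The next proposition is the main tool for nonexpansive mappings. When $\nu_j(1)=1$, it is Browder's demiclosedness principle [6] for a mapping with a fixed point. Step 1 of the proof adapts the familiar fact that nonexpansive dynamics is isometric on recurrent orbits (compare [9]). Step 2 uses the averaging argument of nonlinear ergodic theory [3, 5].

**Proposition 3.1.** *Let $T:C\to C$ be nonexpansive with $F(T)\ne\emptyset$, and let $v_j\in C$ satisfy $v_j\rightharpoonup v$. Suppose that there are weights $\nu_j$ such that*

$$\sum_d\nu_j(d)\|T^dv_j-v_j\|\to0,\tag{3.1}$$

$$\liminf_{j\to\infty}\sum_d\nu_j(d)(1-\cos d\theta)>0\quad\text{for each }\theta\in(0,\pi].\tag{3.2}$$

*Then $Tv=v$.*

*Proof.* After a translation, we may assume that $P_{F(T)}v=0$. Then $T0=0$ and

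$$\langle v,q\rangle\le0\qquad(q\in F(T)).\tag{3.3}$$

We shall prove that $v=0$. Put $R=\sup_j\|v_j\|$ and $\rho_j(d)=\|T^dv_j-v_j\|$. Nonexpansiveness gives $\|T^kv_j\|\le R$ and $\rho_j(d+d')\le\rho_j(d)+\rho_j(d')$. The hypotheses pass to subsequences. By a diagonal argument, we may therefore assume that

$$T^kv_j\rightharpoonup\xi_k\in C,\qquad\langle T^kv_j,T^lv_j\rangle\to G(k,l)\qquad(k,l\in\mathbb N_0).$$

In particular, $\xi_0=v$.

*Step 1. A spectral estimate.* By (3.2) with $\theta=\pi$, we have $\liminf_j\sum_{d\ge1}\nu_j(d)>0$. Hence (3.1) provides integers $d_j\ge1$ with $\rho_j(d_j)\to0$. Since $\|T^{k+d_j}v_j-T^kv_j\|\le\rho_j(d_j)$,

$$\begin{aligned}\|T^kv_j-T^lv_j\|&\ge\|T^{k+1}v_j-T^{l+1}v_j\|\\&\ge\|T^{k+d_j}v_j-T^{l+d_j}v_j\|\ge\|T^kv_j-T^lv_j\|-2\rho_j(d_j).\end{aligned}$$

Likewise, $\|T^kv_j\|\ge\|T^{k+1}v_j\|\ge\|T^kv_j\|-\rho_j(d_j)$. Polarization now gives $G(k+1,l+1)=G(k,l)$.

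Thus $G(k,l)=g(k-l)$ for an even function $g$. As a limit of Gram matrices, $G$ is positive semidefinite, so Lemma 2.2 supplies a measure $\mu$ for $g$. Weak lower semicontinuity of the norm yields

$$\Big\|\sum_k\lambda_k\xi_k\Big\|^2\le\int\Big|\sum_k\lambda_ke^{ik\theta}\Big|^2d\mu(\theta)\tag{3.4}$$

for finitely supported real sequences $\{\lambda_k\}$. By continuity, (3.4) holds for absolutely summable ones.

The functions $\frac1N\sum_{k<N}e^{ik\theta}$ converge in $L^2(\mu)$ to the indicator of $\{0\}$. By (3.4), the means $\frac1N\sum_{k<N}\xi_k$ form a Cauchy sequence; let $\bar\xi\in C$ be its limit. For a weight $\sigma$ with $|\sigma|=1$, apply (3.4) to the difference between $\sum_k\sigma(k)\xi_k$ and these means. Letting $N\to\infty$ gives

$$\Big\|\sum_k\sigma(k)\xi_k-\bar\xi\Big\|^2\le\int_{\theta\ne0}|\widehat\sigma(\theta)|^2\,d\mu(\theta).\tag{3.5}$$

*Step 2. Two consequences of nonexpansiveness.* For $y\in C$, expand $\|T^dy-T^{k+d}v_j\|^2\le\|y-T^kv_j\|^2$ and let $j\to\infty$. Both $\|T^{k+d}v_j\|^2$ and $\|T^kv_j\|^2$ tend to $g(0)$, so

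$$\|T^dy\|^2-2\langle T^dy,\xi_{k+d}\rangle\le\|y\|^2-2\langle y,\xi_k\rangle.\tag{3.6}$$

Take $d=1$ and $y=\bar\xi$, average over $k<N$, and let $N\to\infty$. The result is $\|T\bar\xi-\bar\xi\|^2\le0$, so $\bar\xi\in F(T)$.

Taking instead $k=0$ and $y=v_j$ in (3.6), we obtain for all $j$ and $d$

$$\langle v_j,v\rangle\le\langle T^dv_j,\xi_d\rangle+\tfrac12\big(\|v_j\|^2-\|T^dv_j\|^2\big)\le\langle v_j,\xi_d\rangle+2R\rho_j(d).\tag{3.7}$$

*Step 3. Convolution powers.* Put $\sigma_j(d)=\nu_j(d)/2$ for $d\ge1$, and choose $\sigma_j(0)\ge1/2$ so that $|\sigma_j|=1$. Keeping only the terms with $d=0$ or $d'=0$ gives

$$1-|\widehat\sigma_j(\theta)|^2=\sum_{d,d'}\sigma_j(d)\sigma_j(d')\big(1-\cos(d-d')\theta\big)\ge\frac12\sum_d\nu_j(d)(1-\cos d\theta).$$

By (3.2), $\psi(\theta)\equiv\limsup_j|\widehat\sigma_j(\theta)|<1$ whenever $0<|\theta|\le\pi$.

Fix $m\in\mathbb N$. The convolution power $\sigma_j^{*m}$ has transform $\widehat\sigma_j^{\,m}$, and subadditivity of $\rho_j$ gives

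$$\sum_d\sigma_j^{*m}(d)\rho_j(d)\le\frac m2\sum_d\nu_j(d)\rho_j(d).$$

Average (3.7) with respect to $\sigma_j^{*m}$ and use (3.5):

$$\langle v_j,v\rangle\le\langle v_j,\bar\xi\rangle+R\Big(\int_{\theta\ne0}|\widehat\sigma_j|^{2m}d\mu\Big)^{1/2}+Rm\sum_d\nu_j(d)\rho_j(d).$$

As $j\to\infty$, (3.1) and the reverse Fatou lemma give

$$\|v\|^2\le\langle v,\bar\xi\rangle+R\Big(\int_{\theta\ne0}\psi^{2m}d\mu\Big)^{1/2}.$$

The integral tends to $0$ as $m\to\infty$. By (3.3), $\|v\|^2\le\langle v,\bar\xi\rangle\le0$. $\square$

**Remark 3.1.** The hypotheses do not imply $Tv_j-v_j\to0$. On the complex space $\ell^2$, regarded as a real space, define a linear isometry by $Te_j=e^{2\pi ij/(2j+1)}e_j$. Let $v_j=e_j$ and $\nu_j(2)=\nu_j(2j+1)=1/2$. Then (3.1) and (3.2) hold, whereas $\|Tv_j-v_j\|\to2$.

We now give a principle covering all the classes in the table.

**Proposition 3.2.** *Let $T:C\to C$ belong to a class $\mathcal A$ in the table, and let $v_j\in C$ satisfy $v_j\rightharpoonup v$. For $j\in\mathbb N$ and $l\in\mathbb N_0$, let $p_{j,l}$ be a weight and let $w_{j,l}\in C$. Assume that*

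(a) *for each $l$, $\ \Delta_{j,l}\equiv\sum_kp_{j,l}(k)\|T^kw_{j,l}-v_j\|\to0$ as $j\to\infty$;*

(b) *for each $\varphi\in\Phi(\mathcal A)$, there is $L\in\mathbb N_0$ with $\liminf_j\sum_{l=0}^L\varphi(p_{j,l})>0$.*

*Then $Tv=v$.*

*Proof.* First, let $\mathcal A\ne\mathcal N$. Define

$$E_m(x)=\inf_{u\in C}\max_{0\le s\le m}\|T^su-x\|.$$

For every $k$, we have $E_m(v_j)\le\sum_{s=0}^m\|T^{k+s}w_{j,l}-v_j\|$. Multiplying by $\min_{0\le s\le m}p_{j,l}(k+s)$ and summing over $k$ gives

$$\omega_m(p_{j,l})E_m(v_j)\le(m+1)\Delta_{j,l}.$$

Summing over $l\le L$, we see that $E_m(v_j)\to0$ whenever $\omega_m\in\Phi(\mathcal A)$.

If $\mathcal A=\mathcal D_M$ with $M<\infty$, choose $u_j\in C$ with $T^su_j-v_j\to0$ for $0\le s\le M$. Then $u_j\rightharpoonup v$ and $T^su_j-u_j\to0$ for these $s$, so $Tv=v$.

If $\mathcal A$ is $\mathcal D_\infty$ or $\mathcal M$, choose $j_1<j_2<\cdots$ and $u_m\in C$ with $\|T^su_m-v_{j_m}\|<1/m$ for $0\le s\le m$. Then $u_m\rightharpoonup v$ and $T^su_m-u_m\to0$ for every $s$. Since $T\in\mathcal D_\infty$ by Lemma 3.1, we again have $Tv=v$.

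Finally, let $\mathcal A=\mathcal N$. Define weights

$$\nu_j(d)=\sum_{l=0}^\infty2^{-l-1}\sum_{|k-k'|=d}p_{j,l}(k)p_{j,l}(k').$$

For $k\ge k'$ and $w\in C$,

$$\|T^{k-k'}v_j-v_j\|\le\|T^{k-k'}v_j-T^kw\|+\|T^kw-v_j\|\le\|T^{k'}w-v_j\|+\|T^kw-v_j\|.$$

Fix $q\in F(T)$ and put $R=\sup_j\|v_j-q\|$. Since also $\|T^dv_j-v_j\|\le2R$,

$$\sum_d\nu_j(d)\|T^dv_j-v_j\|\le\sum_l2^{-l}\min\{\Delta_{j,l},R\}\to0.$$

Moreover,

$$\sum_d\nu_j(d)(1-\cos d\theta)=\sum_l2^{-l-1}\big(|p_{j,l}|^2-|\widehat p_{j,l}(\theta)|^2\big)\ge\sum_l2^{-l-1}\gamma_\theta(p_{j,l})^2.$$

The last sum has positive lower limit by (b). Proposition 3.1 gives $Tv=v$. $\square$

## 4. MAIN RESULTS

Fix weights $\mathbf b_n,\mathbf c_n$ with $|\mathbf b_n|+|\mathbf c_n|=1$. Let $S,T:C\to C$ be quasi-nonexpansive with $F\equiv F(S)\cap F(T)\ne\emptyset$. Their orbits are bounded, so the series in (1.3) converge and define a point of $C$.

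We call $\{x_n\}$ an *ISGM sequence* if $x_1\in C$ and (1.3) holds with $y_n,z_n,w_n\in C$ satisfying

$$\max\{\|y_n-q\|,\|z_n-q\|,\|w_n-q\|\}\le\|x_n-q\|+\varepsilon_n\qquad(q\in F,\ n\in\mathbb N)\tag{4.1}$$

for some summable sequence $\varepsilon_n\ge0$. Theorem 1.1 has $\varepsilon_n=0$.

Our counterexamples are set in the real Hilbert space $H_0=\mathbb C\oplus\ell^2$, where $\ell^2$ is real and has standard basis $\{e_m\}$. We begin with their construction.

**Lemma 4.1.** *Let $\mathcal A$ be a class in the table, let $\varphi\in\Phi(\mathcal A)$, and let $\{p_n\}$ be weights. Let $\tau_n\in[0,1]$ take each of the values $0$ and $1$ infinitely often, and suppose that*

$$\sum_{n\in J}\sqrt{\varphi(p_n)}\le\frac18,\qquad\text{where }J=\{n:\tau_n>0\}.\tag{4.2}$$

*Then there are a mapping $U:H_0\to H_0$ in $\mathcal A$ with $F(U)=\{0\}$, numbers $r_n\downarrow r>0$, and points $u_n,v_n\in H_0$ such that $\|u_n\|=\|v_n\|=r_n$ and*

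$$\sum_kp_n(k)\|U^ku_n-v_n\|\le r_n-r_{n+1}.\tag{4.3}$$

*The sequence $\{v_n\}$ does not converge weakly. If $\tau_{n+1}-\tau_n\to0$, then $v_{n+1}-v_n\to0$.*

*Proof.* Put $s_n=\varphi(p_n)$ for $n\in J$ and $s_n=0$ otherwise. Define

$$\alpha_n=2^{-n-4},\qquad r_1=1,\qquad r_{n+1}=r_n-3\alpha_n-2\sqrt{s_n}.$$

By (4.2), $r_n\downarrow r>1/2$. Choose positive integers $K_1<K_2<\cdots$ with $\sum_{k>K_n}p_n(k)\le\alpha_n$, and put $\beta_n=\alpha_n/K_n$.

The unit vectors $f_n=n^{-1/2}(e_n+\cdots+e_{2n-1})$ satisfy $f_{n+1}-f_n\to0$. For $t\in\mathbb C$ with $|t|\le1$, define the unit vector

$$g_n(t)=\big(t,\sqrt{1-|t|^2}\,f_n\big)\in H_0.$$

Set $v_n=r_ng_n(\kappa\tau_n)$, where $\kappa=1$ if $\varphi=\gamma_\theta$ and $\kappa=1/M$ if $\varphi=\omega_M$. The first coordinate of $v_n$ has the distinct cluster values $0$ and $\kappa r$, so $\{v_n\}$ does not converge weakly. The last assertion of the lemma follows from the uniform continuity of $\sqrt{1-t^2}$ on $[0,1]$.

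Once $U$ and $u_n$ are chosen, the terms with $k>K_n$ contribute at most $2\alpha_n$ to (4.3). It is therefore enough to bound the remaining terms by $\alpha_n+2\sqrt{s_n}$.

*Case 1: $\varphi=\gamma_\theta$.* Let $U$ be the linear mapping that multiplies the first coordinate by $e^{i\theta}$ and sends $e_m$ to $(1-\beta_m)e_m$. It is nonexpansive, and $F(U)=\{0\}$.

Choose $\zeta_n$ with $|\zeta_n|=1$ and $\zeta_n\widehat p_n(\theta)=|\widehat p_n(\theta)|$, and put $u_n=r_ng_n(\tau_n\zeta_n)$. Since $\{\beta_m\}$ decreases and $f_n$ is supported on indices $m\ge n$,

$$\|U^ku_n-v_n\|\le\tau_n|\zeta_ne^{ik\theta}-1|+\alpha_n\qquad(k\le K_n).$$

Furthermore, $\sum_kp_n(k)|\zeta_ne^{ik\theta}-1|^2=2\gamma_\theta(p_n)$. The Cauchy–Schwarz inequality gives the bound $\alpha_n+\sqrt{2s_n}$, as required.

*Case 2: $\varphi=\omega_M$.* We construct $U\in\mathcal D_M\cap\mathcal M$, which suffices by Lemma 3.1.

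For each $k\ge0$, select a point of $\{k,\dots,k+M\}$ at which $p_n$ is smallest. Let $B_n$ be the set of selected points. It meets every block of $M+1$ consecutive nonnegative integers, and

$$\sum_{k\in B_n}p_n(k)\le\omega_M(p_n).\tag{4.4}$$

For $k\notin B_n$, put $t_{n,k}=1/M$. For $k\in B_n$, put $t_{n,k}=-\ell/M$, where $\ell\in\{0,\dots,M\}$ is the length of the maximal block in $\mathbb N_0\setminus B_n$ ending at $k-1$. Then:

- All partial sums of $\{t_{n,k}\}_k$ lie in $[0,1]$. Hence every sum of consecutive terms has modulus at most $1$.
- Any $M+1$ consecutive terms include a nonpositive term and a nonnegative term. Indeed, they include an index of $B_n$, and every negative term is preceded by a positive one.

Define

$$u_{n,k}=(r_n-k\beta_n)\,g_n(\tau_nt_{n,k})\qquad(0\le k\le K_n).$$

These points have pairwise different norms, because $r_n-\alpha_n>r_{n+1}$. Set $Uu_{n,k}=u_{n,k+1}$ for $k<K_n$, and $Ux=0$ at every other point. Then $\|Ux\|<\|x\|$ for $x\ne0$, so $U$ is quasi-nonexpansive with $F(U)=\{0\}$.

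Put $u_n=u_{n,0}$. For $k\le K_n$, we have $\|U^ku_n-v_n\|\le\alpha_n$ unless $n\in J$ and $k\in B_n$. By (4.4), the exceptional terms contribute at most $2s_n\le2\sqrt{s_n}$. This proves (4.3).

Next, we check that $U$ is $M$-demiclosed. Let $h_j\rightharpoonup h$ and $U^sh_j-h_j\to0$ for $1\le s\le M$. If $U^Mh_j=0$ infinitely often, then $h=0$. Otherwise, for large $j$, we have $h_j=u_{n_j,k_j}$ with $k_j+M\le K_{n_j}$. Since $\|Uh_j-h_j\|\ge\beta_{n_j}$, it follows that $n_j\to\infty$. Thus the $\ell^2$-component of $h$ vanishes. The first coordinates of $h_j,\dots,U^Mh_j$ all tend to that of $h$, and they include a nonpositive and a nonnegative number. Hence $h=0$.

Finally, consider $W=\frac1N\sum_{s<N}U^sw$. If $w$ is not one of the points $u_{n,k}$, then $W=w/N$. If $w=u_{n,k}$, then $NW$ is a sum of consecutive points $u_{n,l}$. The radii decrease, so Abel's inequality bounds the modulus of its first coordinate by $1$. Its $e_m$-coordinate vanishes unless $n\le m$, and then has modulus at most $K_m+1$.

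Therefore $\frac1N\sum_{s<N}U^sw_N\rightharpoonup0$ for every bounded sequence $\{w_N\}$. This shows that $U\in\mathcal M$. $\square$

**Theorem 4.1.** *Let $\mathcal A$ and $\mathcal B$ be classes in the table of Section 3. The following statements are equivalent.*

(i) *For all $\varphi\in\Phi(\mathcal A)$ and $\chi\in\Phi(\mathcal B)$,*

$$\liminf_{n\to\infty}\varphi(\mathbf b_n)>0\quad\text{and}\quad\liminf_{n\to\infty}\chi(\mathbf c_n)>0.$$

(ii) *For all $H$ and $C$, and all self-mappings $S\in\mathcal A$ and $T\in\mathcal B$ of $C$ with $F\equiv F(S)\cap F(T)\ne\emptyset$, every ISGM sequence with $y_n-z_n\to0$ converges weakly to $\widehat x\equiv\lim_nP_Fx_n\in F$.*

*If* (i) *fails, there is a counterexample to* (ii) *with $H=C=H_0$ and $\varepsilon_n=0$ in which $\{x_n\}$ has no weak limit.*

*Proof.* (i) $\Rightarrow$ (ii). Let $q\in F$. By (4.1) and quasi-nonexpansiveness, each point in the convex combination (1.3) lies within $\|x_n-q\|+\varepsilon_n$ of $q$. Thus Lemma 2.1 applies. Put

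$$D_n=\mathbf b_n(0)\|y_n-x_{n+1}\|+\sum_{k\ge1}\mathbf b_n(k)\|S^kz_n-x_{n+1}\|+\sum_{k\ge0}\mathbf c_n(k)\|T^kw_n-x_{n+1}\|.$$

The Cauchy–Schwarz inequality and (2.2) give

$$D_n^2\le(\|x_n-q\|+\varepsilon_n)^2-\|x_{n+1}-q\|^2\to0.\tag{4.5}$$

Since $y_n-z_n\to0$, we obtain

$$\sum_{k\ge0}\mathbf b_n(k)\|S^kz_n-x_{n+1}\|\to0,\qquad\sum_{k\ge0}\mathbf c_n(k)\|T^kw_n-x_{n+1}\|\to0.\tag{4.6}$$

Suppose that $x_{n_j+1}\rightharpoonup v$. Apply Proposition 3.2 to $S$ with $v_j=x_{n_j+1}$, $p_{j,0}=\mathbf b_{n_j}$, $w_{j,l}=z_{n_j}$, and $p_{j,l}=0$ for $l\ge1$. It gives $Sv=v$. The same argument with $\mathbf c_{n_j}$ and $w_{n_j}$ gives $Tv=v$. By Lemma 2.1, $x_n\rightharpoonup\widehat x$.

(ii) $\Rightarrow$ (i). Suppose that (i) fails. Let $\{p_n\}$ be the offending sequence, either $\{\mathbf b_n\}$ or $\{\mathbf c_n\}$, and let $\varphi$ be a function for its class with $\liminf_n\varphi(p_n)=0$. Choose $n_j$ with $n_{j+1}\ge n_j+2$ and $\sqrt{\varphi(p_{n_j})}\le2^{-j-3}$. Put $\tau_n=1$ at these indices and $\tau_n=0$ elsewhere.

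Take $U,u_n,v_n$ from Lemma 4.1, put $x_1=v_1$, and make the following choices:

$$\begin{aligned}&S=U,\quad T=I,\quad y_n=z_n=u_n,\quad w_n=v_n&&\text{if }\{p_n\}=\{\mathbf b_n\};\\&S=I,\quad T=U,\quad y_n=z_n=v_n,\quad w_n=u_n&&\text{if }\{p_n\}=\{\mathbf c_n\}.\end{aligned}\tag{4.7}$$

In both cases, $F=\{0\}$ and

$$x_{n+1}=v_n+\sum_kp_n(k)(U^ku_n-v_n).$$

By (4.3), $\|x_{n+1}-v_n\|\le r_n-r_{n+1}$, and hence $\|x_{n+1}\|\ge r_{n+1}$. Also $\|x_1\|=r_1$. Thus (4.1) holds with $\varepsilon_n=0$. Since $x_{n+1}-v_n\to0$, the sequence $\{x_n\}$ has no weak limit. $\square$

The next theorem gives the exact answer under the additional restrictions of Theorem 1.1.

**Theorem 4.2.** *Let $\mathcal A$ and $\mathcal B$ be classes in the table, and assume that $\liminf_n\mathbf b_n(0)>0$. The following statements are equivalent.*

(i) *For all $\varphi\in\Phi(\mathcal A)$ and $\chi\in\Phi(\mathcal B)$, there is $L\in\mathbb N_0$, which may depend on $\varphi$ and $\chi$, such that*

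$$\liminf_{n\to\infty}\sum_{l=0}^L\varphi(\mathbf b_{n+l})>0\quad\text{and}\quad\liminf_{n\to\infty}\sum_{l=0}^L\chi(\mathbf c_{n+l})>0.$$

(ii) *For all $H$ and $C$, and all self-mappings $S\in\mathcal A$ and $T\in\mathcal B$ of $C$ with $F\equiv F(S)\cap F(T)\ne\emptyset$, every ISGM sequence satisfying (1.2) converges weakly to $\widehat x\equiv\lim_nP_Fx_n\in F$.*

*If* (i) *fails, there is again a counterexample with $H=C=H_0$ and $\varepsilon_n=0$ in which $\{x_n\}$ has no weak limit.*

*Proof.* (i) $\Rightarrow$ (ii). Condition (1.2) implies $y_n-z_n\to0$, so (4.5) and (4.6) remain valid. From (4.5) and $\liminf_n\mathbf b_n(0)>0$, we get $y_n-x_{n+1}\to0$. Hence $x_{n+1}-x_n\to0$.

Suppose that $v_j\equiv x_{n_j+1}\rightharpoonup v$. For each fixed $l$, we have $x_{n_j+l+1}-v_j\to0$. By (4.6), the choices $p_{j,l}=\mathbf b_{n_j+l}$ and $w_{j,l}=z_{n_j+l}$ satisfy condition (a) of Proposition 3.2. Condition (b) follows from (i). Therefore $Sv=v$, and in the same way $Tv=v$. Lemma 2.1 gives the conclusion.

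(ii) $\Rightarrow$ (i). If (i) fails, then for one of the two sequences, say $\{p_n\}$, and some function $\varphi$ for its class,

$$\liminf_n\sum_{l=0}^L\varphi(p_{n+l})=0\quad\text{for every }L.$$

For fixed $L$, the same holds with $\sqrt\varphi$ in place of $\varphi$. We can thus choose successive disjoint intervals $I_j=\{n_j-j,\dots,n_j+j\}\subset\mathbb N$ with

$$\sum_{n\in I_j}\sqrt{\varphi(p_n)}\le2^{-j-3}.$$

Put $\tau_n=1-|n-n_j|/j$ on $I_j$ and $\tau_n=0$ elsewhere. Then (4.2) holds and $\tau_{n+1}-\tau_n\to0$.

As in the preceding proof, Lemma 4.1 and (4.7) produce an ISGM sequence with $\varepsilon_n=0$ that has no weak limit. It remains to verify (1.2). Since $x_{n+1}-v_n\to0$ and $v_{n+1}-v_n\to0$, we have $x_n-v_n\to0$. This settles the case $\{p_n\}=\{\mathbf c_n\}$. In the other case, (4.3) gives $\mathbf b_n(0)\|u_n-v_n\|\to0$, so $x_n-u_n\to0$ as well. $\square$

**Remark 4.1.** The sufficiency proofs treat $S$ and $T$ separately. They therefore apply to any finite number of mappings. Further terms satisfying only the bound in (4.1) may also be added to the convex combination, since they only add nonnegative terms to $D_n$.

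We close this section by showing that no choice of weights allows a larger class than $\mathcal D_\infty$ in Theorem 4.1. Here the errors $\varepsilon_n$ are used.

**Theorem 4.3.** *Let $T:C\to C$ be quasi-nonexpansive but not $\infty$-demiclosed, and let the weights $\mathbf b_n,\mathbf c_n$ be arbitrary. Then there are a nonexpansive mapping $S:C\to C$ with $F(S)\cap F(T)\neq\emptyset$ and an ISGM sequence with $y_n=z_n=w_n$ that converges weakly to a point outside $F(T)$.*

*Proof.* Choose $u_j\in C$ with $u_j\rightharpoonup v\notin F(T)$ and $T^ku_j-u_j\to0$ for every $k$. Translate so that $P_{F(T)}v=0$, and pass to a subsequence along which $\|u_j\|\to r$.

Extend $e=v/\|v\|$ to an orthonormal basis $\{e,e'_1,e'_2,\dots\}$, possibly finite, of the closed span of $v,u_1,u_2,\dots$. Define

$$S_0x=\max\{\langle x,e\rangle,0\}\,e+\sum_m(1-2^{-m})\langle x,e'_m\rangle e'_m,\qquad S=P_CS_0|_C.$$

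Then $S$ is nonexpansive and $S0=0$. If $Sx=x$, then $\|x\|\le\|S_0x\|$, which forces $x=te$ with $t\ge0$. Every $x\in F(T)$ satisfies $\langle x,v\rangle\le0$. Consequently, $F(S)\cap F(T)=\{0\}$.

The sequence $\{u_j\}$ is bounded, $\langle u_j,e\rangle\to\|v\|>0$, and $\langle u_j,e'_m\rangle\to0$ for each $m$. Hence

$$\|Su_j-u_j\|\le\|S_0u_j-u_j\|\to0,$$

and so $S^ku_j-u_j\to0$ for every $k$. By dominated convergence, we can choose $j_1<j_2<\cdots$ such that $w_n\equiv u_{j_n}$ satisfies $|\|w_n\|-r|\le2^{-n}$ and

$$\sum_k\mathbf b_n(k)\|S^kw_n-w_n\|+\sum_k\mathbf c_n(k)\|T^kw_n-w_n\|\le2^{-n}.$$

Take $x_1=w_1$ and $y_n=z_n=w_n$. Then $\|x_{n+1}-w_n\|\le2^{-n}$, which gives $\|w_{n+1}\|\le\|x_{n+1}\|+3\cdot2^{-n}$. Thus (4.1) holds with summable errors, and $x_n\rightharpoonup v\notin F(T)$. $\square$

## 5. APPLICATION TO NONLINEAR MAPPINGS

For the scheme (1.1), the weights satisfy

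$$\omega_M(\mathbf b_n)=\min\{a_n,b_n^{(1)},\dots,b_n^{(M)}\},\qquad\omega_m(\mathbf c_n)=c_n\frac{n-m}{n}\quad(n>m).$$

Theorems 4.1 and 4.2 therefore give the following result.

**Corollary 5.1.** *Let $S,T:C\to C$ satisfy $S\in\mathcal D_M$ with $M\in\mathbb N$, $T\in\mathcal D_\infty$, and $F\equiv F(S)\cap F(T)\ne\emptyset$. Let $\{x_n\}$ be an ISGM sequence of the form (1.1). Then $x_n\rightharpoonup\lim_nP_Fx_n$ under either of the following conditions.*

(a) *$y_n-z_n\to0$, and each of $a_n,b_n^{(1)},\dots,b_n^{(M)},c_n$ has positive lower limit.*

(b) *(1.2) holds, $\liminf_na_n>0$, and for some $L\in\mathbb N_0$,*

$$\liminf_n\sum_{l=0}^L\min_{1\le m\le M}b_{n+l}^{(m)}>0,\qquad\liminf_n\sum_{l=0}^Lc_{n+l}>0.$$

By Lemma 3.1, each of (a) and (b) contains Theorem 1.1. By Example 3.1, the class of admissible mappings $T$ is strictly larger. Theorem 4.2 also shows that, when $\liminf_na_n>0$, the two inequalities in (b) are necessary for convergence of all the schemes (1.1)–(1.2) with mappings as in Theorem 1.1.

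**Remark 5.1.** If $T\in\mathcal D_N$ with $N$ finite, the Cesàro mean in Corollary 5.1 may be replaced by $\frac1{N+1}\sum_{k=0}^NT^kw_n$, because then $\omega_N(\mathbf c_n)=c_n/(N+1)$. This applies to the normally $N$-generalized hybrid mappings of Kondo and Takahashi [20], which belong to $\mathcal D_N$ when they have a fixed point [19, Lemma 3.2]. The mean then needs $N$ evaluations of $T$ at step $n$ instead of $n-1$, and $x_n-w_n\to0$ is still not required.

For nonexpansive mappings, much sparser means can be used.

**Corollary 5.2.** *Let $S,T:C\to C$ be nonexpansive with $F\equiv F(S)\cap F(T)\neq\emptyset$. Let $\lambda_n\in[0,1]$ satisfy $0<\liminf_n\lambda_n\le\limsup_n\lambda_n<1$. Let $x_1\in C$ and*

$$x_{n+1}=\frac{\lambda_n}n\sum_{k=0}^{n-1}S^{k^2}z_n+\frac{1-\lambda_n}n\sum_{k=0}^{n-1}T^{k^2}w_n,$$

*where $z_n,w_n\in C$ satisfy (4.1) with $y_n=z_n$. Then $x_n\rightharpoonup\lim_nP_Fx_n$.*

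*Proof.* Fix $\theta\in(0,\pi]$. If $\theta/2\pi$ is irrational, then $\frac1n\sum_{k<n}e^{ik^2\theta}\to0$ by Weyl's theorem [24]. If $\theta/2\pi$ is rational, the sequence $e^{ik^2\theta}$ is periodic and takes the distinct values $1$ and $e^{i\theta}$. Its means therefore converge to a number of modulus less than $1$. In both cases, $\gamma_\theta(\mathbf b_n)$ and $\gamma_\theta(\mathbf c_n)$ have positive lower limits. Apply Theorem 4.1 with $\mathcal A=\mathcal B=\mathcal N$. $\square$

**Remark 5.2.** If $T$ is the rotation of $\mathbb C$ through $2\pi/3$, the means $\frac1n\sum_{k<n}T^{k^2}1$ tend to $(1+2e^{2\pi i/3})/3\notin F(T)$. Thus the analogue of mean-demiclosedness fails for these means. Moreover, $\omega_1(\mathbf c_n)\le1/n$, so by Theorem 4.1 the corollary is false for the class $\mathcal D_1$.

## 6. APPLICATION TO A SPLIT FEASIBILITY PROBLEM

Let $Q$ be a nonempty, closed, and convex subset of a real Hilbert space $H'$, and let $A:H\to H'$ be a nonzero bounded linear operator. The split feasibility problem of Censor and Elfving [7] asks for a point of $C\cap A^{-1}Q$. For $0<\eta\le2/\|A\|^2$, the mapping

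$$S=P_C\big(I-\eta A^*(I-P_Q)A\big)\tag{6.1}$$

is nonexpansive, and $F(S)=C\cap A^{-1}Q$ whenever this intersection is nonempty [17, Lemmas 7.2 and 7.6].

**Theorem 6.1.** *Let $S$ be given by (6.1), and let $T:C\to C$ be quasi-nonexpansive and $\infty$-demiclosed. Suppose that $\Omega\equiv C\cap A^{-1}Q\cap F(T)\ne\emptyset$. Let $a_n,b_n,c_n\ge0$ have sum $1$ and positive lower limits, and let $\lambda_n\in[0,1]$. Starting from $x_1\in C$, define*

$$z_n=\lambda_nx_n+(1-\lambda_n)Tx_n,\qquad x_{n+1}=a_ny_n+b_nSz_n+c_n\frac1n\sum_{k=0}^{n-1}T^kx_n.$$

*Assume either that $y_n=z_n$ for all $n$, or that $y_n=x_n$ for all $n$ and $\lambda_n\to1$. Then $x_n\rightharpoonup\lim_nP_\Omega x_n\in\Omega$.*

*Proof.* The restriction of $S$ to $C$ lies in $\mathcal D_1$ by Browder's principle, and $F(S)\cap F(T)=\Omega$. Quasi-nonexpansiveness of $T$ gives (4.1) with $w_n=x_n$ and $\varepsilon_n=0$. Hence $\{x_n\}$ and $\{Tx_n\}$ are bounded, and $y_n-z_n\to0$ in both cases. Apply Corollary 5.1(a) with $M=1$. $\square$

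The second alternative contains [19, Theorem 6.1], where $C$ and $Q$ are subspaces and $T$ is normally $N$-generalized hybrid. The first alternative needs no limit condition on $\{\lambda_n\}$.

## 7. CONCLUDING REMARKS

The Mann–Ishikawa part and the Cesàro part of the ISGM converge for the same reason: their weights overlap on consecutive powers. For $M$-demiclosed, mean-demiclosed, and $\infty$-demiclosed quasi-nonexpansive mappings, this overlap is exactly what is needed. For nonexpansive mappings, the exact condition is the weaker one detected by rotations of the plane.

The necessity statements in Theorems 4.1 and 4.2 concern the whole family of generated schemes, and their counterexamples are infinite-dimensional. An individual scheme can converge under weaker assumptions, as the Mann iteration for a single nonexpansive mapping does under Reich's divergent-series condition [22]. We have not determined the exact conditions in finite dimensions, or for the subclass of normally $N$-generalized hybrid mappings.
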